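# Random Bits versus Queries for Finding Connected Components of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle for an unknown $n$-vertex graph receives a set of vertices and returns the union of the components that meet it. Shi and West showed that randomization can reduce exponentially the number of queries needed to find the components. We ask how much randomness this takes. For algorithms that never err and use at most $b\le\log n$ random bits, we prove that the optimal expected number of queries on graphs with at most $k$ components is $\Theta(\min\{k,\ \log k+\log\log n+\log n-b\})$. A polynomial-time algorithm attains this bound. When $k/\log n\to\infty$, the optimum is $(1+o(1))\max\{\log k,\ \log n-b\}+O(\log\log n)$, where the upper bound is nonconstructive. In the same range, if each coin toss is charged as one query, then randomization does not improve the leading term of the deterministic cost $\log n$.

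## 1 Introduction

Let $G$ be an undirected graph with a known set $V$ of $n\ge4$ vertices and unknown edges. A *query* is a set $S\subseteq V$, and the *response* $Q(S)$ is the union of the components of $G$ that meet $S$. An algorithm makes queries adaptively and may toss fair coins at any time. On every graph, with probability 1, it must halt and report the vertex sets of the components. It is not told how many there are. For an integer $b$ with $0\le b\le\log n$, consider the algorithms that toss at most $b$ coins in every run. Let $T(n,k,b)$ be the least expected number of queries that such an algorithm can guarantee on all graphs with at most $k$ components. Logarithms are binary.

The problem models the diagnosis of shorts in wiring networks [7, 8, 11], where a query is a test vector. Shi and West [12] proved that it takes $\Theta(\min\{k,\log n\})$ queries deterministically and $\Theta(\min\{k,\log k+\log\log n\})$ queries with unlimited randomness. Their randomized algorithm begins by choosing $\lceil\sqrt n\rceil$ random vertices, which already takes $\Omega(\sqrt n\log n)$ bits. It is natural to ask what happens between their two bounds as random bits are supplied one at a time.

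We know of no earlier work on this question, and the general methods leave an exponential gap. Newman's sampling argument [10] shows that $\log n+O(\log\log n)$ bits suffice for the full speedup. Simulating all seeds gives $T(n,k,b)=\Omega(\min\{k,\log n\}/2^b)$, which says nothing once $b>\log\log n$. Trade-offs between randomness and other resources are known for oblivious routing [9] and communication [3]. Recently Cohen et al. [4] obtained one for adaptive data analysis, using an adversary that tracks all seeds at once. Our adversary also does this, by a different mechanism.

Table 1 lists our results after those of Shi and West. On graphs with $\log n$ components, a saving by more than a constant factor requires $(1-o(1))\log n$ bits. Hence no method of reusing a much shorter seed can produce the speedup. When $k/\log n\to\infty$, each bit replaces one query, to first order, until the cost reaches $\log k$. For example, if $k=n^\alpha$ with $0<\alpha<1$ fixed, then $(1-\alpha+o(1))\log n$ bits are necessary and sufficient to finish in $(1+o(1))\log k$ queries.

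**Table 1.** Expected cost of finding at most $k$ components.

| Random bits | Range | Cost |
|---|---|---|
| **None** [12] | all $k$ | $\Theta(\min\{k,\log n\})$ |
| **Unlimited** [12] | all $k$ | $\Theta(\min\{k,\log k+\log\log n\})$ |
| **At most $b$** (Theorem 13) | all $k$ | $\Theta(\min\{k,\log k+\log\log n+\log n-b\})$ |
| **At most $b$** (Theorem 14) | $k/\log n\to\infty$ | $(1+o(1))\max\{\log k,\log n-b\}+O(\log\log n)$ |
| **Each charged as a query** (Theorem 15) | $k/\log n\to\infty$ | $(1+o(1))\log n$ |

## 2 Randomized Algorithm

Our algorithms use their coins only to find a small set that meets every component. They then finish with the halving procedure of Shi and West.

**Lemma 1** ([12, Theorem 1]). *Suppose we are given a partition of $V$ into sets $S_j$, and subsets $R_j\subseteq S_j$ with $Q(R_j)=S_j$ and $|R_j|\le m$. Then the components can be found deterministically, in polynomial time, with $\lceil\log m\rceil$ queries.*

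A *layering* is a sequence $B_0,\dots,B_p$ of subsets of $V$ whose union is $V$. The *level* of a nonempty set $C\subseteq V$ is the least $j$ with $C\cap B_j\neq\emptyset$. The *load* of $C$ is $f(C)=|C\cap B_j|$ for this $j$. We will use layers of geometrically increasing size and find the levels of all components by one simultaneous binary search. Binary search over sampling rates is familiar from Willard's protocol for multiple access channels [13].

**Algorithm** 1.
**Input:** The set $V$ and a list of $2^b$ layerings, each with $p+1$ layers.
**Output:** The components of $G$.
**Method:**
1: Toss $b$ coins to select a layering $B_0,\dots,B_p$ from the list.
2: $P\leftarrow\{(V,\{0,\dots,p\})\}$.
3: **While** some $(S,I)\in P$ has $|I|>1$,
4: $\quad$ For each such pair, let $I'$ consist of the $\lceil|I|/2\rceil$ least elements of $I$.
5: $\quad$ Query the union, over these pairs, of $S\cap\bigcup_{j\in I'}B_j$. Let $W$ be the response.
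6: $\quad$ Replace each such pair by $(S\cap W,I')$ and $(S-W,I-I')$, dropping pairs whose vertex set is empty.
7: Apply Lemma 1, using the subset $S\cap B_j$ for each $(S,\{j\})\in P$.
**End of Algorithm.**

**Lemma 2.** *Let $F$ be the sum of the loads of the components. Algorithm 1 finds the components, and its expected number of queries is at most $\log(p+1)+\log E[F]+2$.*

*Proof.* We claim that for each $(S,I)\in P$, the set $I$ is an interval and $S$ is the union of the components with level in $I$. This holds initially. A component in $S$ meets no layer preceding $I$, so it lies in $W$ exactly when its level is in $I'$. Thus line 6 preserves the claim.

The loop makes at most $\lceil\log(p+1)\rceil$ queries. In line 7 we have $Q(S\cap B_j)=S$ and $|S\cap B_j|\le F$, so at most $\lceil\log F\rceil$ further queries are made. The bound follows from the concavity of the logarithm. □

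We choose the list at random, as in Newman's argument. The load has an exponential tail, so a short list controls the average load of every set.

**Lemma 3.** *For every $M\ge1$ there are $M$ layerings with $p=\lfloor\log n\rfloor$ whose loads satisfy, for every nonempty $C\subseteq V$,*
$$\sum_{\sigma=1}^{M}f_\sigma(C)\le 3M+3|C|\log\frac{6n}{|C|}.$$

*Proof.* Number the vertices $1,\dots,n$ uniformly at random, and let $B_j$ consist of those with numbers in $[2^j,2^{j+1})$. Fix a set $C$ of size $r$, and let $m_1<\dots<m_r$ be the numbers of its vertices.

If $f(C)\ge t$, then $t\le r$ and $m_t<2m_1$. Given $m_t=m$, the set $\{m_1,\dots,m_{t-1}\}$ is a uniformly random $(t-1)$-subset of $\{1,\dots,m-1\}$. At most half of these $m-1$ integers exceed $m/2$. Hence $\Pr[f(C)\ge t]\le2^{-(t-1)}$. Comparison with a geometric random variable gives
$$E\big[(4/3)^{f(C)}\big]\le\sum_{t\ge1}(4/3)^t2^{-t}=2.$$

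Now take $M$ independent numberings. By Markov's inequality, the sum of the loads of $C$ exceeds $x\geq 0$ with probability at most $2^M(3/4)^x\le2^{M-x/3}$. The stated inequality therefore fails for $C$ with probability at most $(r/(6n))^r$. There are fewer than $(3n/r)^r$ sets of size $r$. The probability that it fails for some set is less than $\sum_{r\ge1}2^{-r}=1$. □

**Theorem 4.** *For all $n$ and $b$ there is an algorithm that tosses $b$ coins and, for every $k$, finds the components of any graph with at most $k$ components using an expected number of queries at most*
$$\log\big(k+2^{-b}n\log(6k)\big)+\log\log n+5.$$
*In particular, $T(n,k,b)\le\max\{\log k,\log n-b\}+2\log\log n+O(1)$.*

*Proof.* Use Lemma 3 with $M=2^b$. By concavity, the sum of $|C|\log(6n/|C|)$ over the components is at most $n\log(6k)$. Hence $E[F]\le3k+3\cdot2^{-b}n\log(6k)$. Apply Lemma 2, noting that $p+1\le2\log n$. □

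## 3 Polynomial-Time Algorithm

Lemma 3 does not tell us how to find the list. In this section we construct a list that is good enough up to a constant factor in the number of queries. The layers are translates of sets with small Fourier coefficients, the device behind the Cayley expanders of Alon and Roichman [1]. Assume $b\ge1$, and let $M=2^b$. The next lemma is standard.

**Lemma 5.** *For $1\le t\le M$, one can find deterministically, in time polynomial in $M$, vectors $z_1,\dots,z_t\in\mathbb F_2^b$ such that $\big(\sum_i\chi(z_i)\big)^2\le2bt$ for every nontrivial character $\chi$.*

*Proof.* For independent uniform $z_i$, the values $\chi(z_i)$ are independent uniform signs. The $2b$-th moment of their sum is at most $1\cdot3\cdots(2b-1)\,t^b\le(bt)^b$. Thus $\sum_{\chi\ne1}\big(\sum_i\chi(z_i)\big)^{2b}$ has expectation at most $(2bt)^b$.

After some of the $z_i$ have been fixed, the conditional expectation can be computed exactly from the binomial distribution. The method of conditional expectations [2] gives vectors for which the sum, and hence each of its terms, is at most $(2bt)^b$. □

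**Theorem 6.** *For $1\le b\le\log n$ there is an algorithm, running in time polynomial in $n$, that tosses $b$ coins and finds the components. On graphs with at most $k$ components, its expected number of queries is at most $\log k+\log n-b+3\log b+7$.*

*Proof.* Fix a map $\varphi:V\to\mathbb F_2^b$ whose fibers have at most $\lceil n/M\rceil\le2n/M$ vertices. For $0\le j<b$, let $Z_j$ be the list of length $2^j$ given by Lemma 5. Let $Z_b$ list all of $\mathbb F_2^b$; its nontrivial character sums vanish. The coins select $a\in\mathbb F_2^b$, and we run Algorithm 1 with $B_j=\varphi^{-1}(a+Z_j)$.

Fix a component $C$, and let $D=\varphi(C)$. Let $Y_j$ count the entries $z$ of $Z_j$ with $a+z\in D$. Its mean is $\mu_j=2^j|D|/M$. Write the indicator function of $D$ as $\sum_\chi\hat D(\chi)\chi$. Parseval's identity gives
$$\operatorname{Var}Y_j=\sum_{\chi\ne1}\hat D(\chi)^2\Big(\sum_{z\in Z_j}\chi(z)\Big)^2\le2b\,2^j\frac{|D|}{M}=2b\mu_j.$$
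For $j\ge1$, Chebyshev's inequality gives $\Pr[Y_{j-1}=0]\le4b/\mu_j$. By the Cauchy–Schwarz inequality,
$$E\big[Y_j\mathbf 1_{\{Y_{j-1}=0\}}\big]\le\mu_j\cdot\frac{4b}{\mu_j}+\sqrt{2b\mu_j\cdot\frac{4b}{\mu_j}}<7b.$$

If $C$ has level $j$, then $f(C)\le(2n/M)Y_j$, and either $j=0$ or $Y_{j-1}=0$. Since $Y_0\le1$, we obtain $E[f(C)]\le(2n/M)(1+7b^2)\le16b^2n/M$. Now apply Lemma 2 with $p=b$. □

## 4 Lower Bounds

Two lower bounds are known to hold however many coins are tossed.

**Theorem 7** ([12, Theorems 6 and 11]). *Every algorithm makes at least $\log k$ queries on every graph with $k$ components. The worst-case expected number of queries of every algorithm on $n$-vertex graphs with $k$ components is $\Omega(\min\{k,\log k+\log\log n\})$.*

It remains to obtain the term $\log n-b$. Against a deterministic algorithm, an adversary can keep a set of undecided vertices that loses at most half its size with each query. With $2^b$ seeds, one graph must defeat most seeds at once. Together they can cut the undecided set into $2^b$ pieces at every step, and we can afford to lose this factor only once.

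Our adversary gives each query a private reserve of undecided vertices, which keeps its response fixed as new components are created. Handling later queries may destroy a reserve. The adversary then withdraws the query and handles it again. This pattern is borrowed from the finite injury method of recursion theory [5]; here we must show that injuries are rare. The reserves come from a form of Hall's theorem [6].

**Lemma 8.** *Let $(A_x)_{x\in X}$ be a finite family of finite sets with positive integer demands $d(x)$. There is a subset $I\subseteq X$ such that $U=\bigcup_{x\in I}A_x$ has size at most $\sum_{x\in I}d(x)$, and there are pairwise disjoint sets $R_x\subseteq A_x-U$ with $|R_x|=d(x)$ for $x\in X-I$.*

*Proof.* Choose $I$ to maximize $\sum_{x\in I}d(x)-|\bigcup_{x\in I}A_x|$. Comparison with the empty set gives the bound on $|U|$. For $I'\subseteq X-I$, comparison with $I\cup I'$ gives $|\bigcup_{x\in I'}(A_x-U)|\ge\sum_{x\in I'}d(x)$. Apply Hall's theorem to $d(x)$ copies of each set $A_x-U$. □

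Fix an algorithm, with no limit on its tosses. A *run* is determined by an infinite sequence of fair tosses. For a given graph, the runs form a tree. A *node* of this tree is a pair $x=(u,t)$ such that the algorithm makes its $t$-th query after tossing exactly the finite string $u$. Let $S_x$ be that query. The runs through $x$ are those whose tosses begin with $u$, and their probability is the *weight* $w(x)=2^{-|u|}$. The *ancestors* of $x$ are the earlier nodes on these runs. If we change the graph without changing the responses at the ancestors of $x$, then $x$ remains a node and has the same query.

The adversary maintains a disjoint union of cliques, one of which is *live*. Its vertex set is $L$, initially $V$. To *split* $L$ along a proper subset $C$ is to replace this clique by cliques on $C$ and $L-C$, the latter becoming live. If $C$ is empty, nothing changes. The basic observation is the following.

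$(*)$ A split does not change $Q(S)$ if $S$ misses $L$, or if $S$ meets both $C$ and $L-C$.

Fix integers $\ell\ge4$ and $J\ge1$, and set
$$s=\ell2^\ell,\qquad\lambda=\ell+4+\lceil3\log\ell\rceil,\qquad\kappa=sJ+2,\qquad N=2^{\lfloor\log n\rfloor},\qquad h=\log\frac{N}{2\kappa}.$$
Note that $2^\lambda\ge16s\ell^2$.

The construction has *epochs* $1,\dots,J$. In each, the adversary tries to fix the responses to $\ell$ more queries on every run. It keeps a set of *secured* nodes, initially empty. Each secured node is *labeled* by the epoch in which it was most recently secured, and it may own a *reserve* of vertices.

In epoch $j$, the *demand* of a node $x$ is
$$d_j(x)=w(x)N2^{-j\lambda}.$$
A node is a *candidate* if it is not secured, has fewer than $\ell$ ancestors that are not secured, and has demand at least $2\kappa$. The last condition says that at most $h-j\lambda$ tosses precede it. Thus the candidates are finite in number and have integer demands. A run contains at most $\ell$ candidates, so their total weight is at most $\ell$.

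Epoch $j$ consists of calls to the following procedure, which we call *stages*. It ends after its first successful stage, or after $s$ stages if none succeeds. The terms in line 5 are defined just below.

**Procedure** $\mathcal S(j)$.
**Input:** The current graph, the secured nodes, and their reserves.
**Output:** The same data after one split.
**Method:**
1: Let $X$ be the set of candidates. Apply Lemma 8 to the sets $S_x\cap L$ with demands $d_j(x)$. This gives $I$, $U$, and *tentative* reserves $R_x$ for $x\in X-I$.
2: Let $Z$ be the union of $U$ and the tentative reserves. Delete $Z$ from the reserves of the secured nodes.
3: A secured node $y$ with label $i$ is *injured* if its reserve has lost more than $2^{-(j-i)-1}d_i(y)$ vertices in line 2 since epoch $j$ began. The injured nodes and their descendants cease to be secured, and their reserves are discarded.
4: Remove one vertex from every remaining reserve, tentative or not. Let $C$ consist of these vertices together with $U$. Split $L$ along $C$.
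5: **If** the diverted runs have probability at most $1/\ell$, **then** the stage is *successful*. In that case secure, with label $j$, every candidate on a calm run. It keeps its tentative reserve if it has one.
6: Discard all other tentative reserves.
**End of Procedure.**

A run is *upset* if a node on it has been injured in the current epoch, including the current stage. It is *diverted* if it is not upset and passes through some $x\in I$ with $S_x\cap L\neq\emptyset$. Otherwise it is *calm*. Here the candidates and $L$ are those at the start of the stage.

Lemma 8 and the bound on the total weight of the candidates show that every stage of epoch $j$ satisfies
$$|Z|\le\sum_{x\in X}d_j(x)\le\ell N2^{-j\lambda}.\tag{1}$$

**Lemma 9.** *Every stage can be carried out, and the following hold after it.*

*(a) $|L|\ge n/2$.*

*(b) Each secured node $x$ either has $S_x\cap L=\emptyset$ or owns a reserve of at least two vertices in $S_x\cap L$. The reserves are pairwise disjoint.*

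*(c) The secured nodes are nodes of the current tree, and the stage changed none of their responses. The ancestors of a secured node are secured and have no larger labels.*

*Proof.* We use induction on the stages. Every vertex removed from $L$ belongs to the set $Z$ of some stage. By (1), the number of such vertices is at most $s\ell N\sum_{j\ge1}2^{-j\lambda}\le2s\ell N2^{-\lambda}\le n/2$. This proves (a).

A reserve created for $y$ in epoch $i$ starts with $d_i(y)\ge2\kappa$ vertices. Unless $y$ is injured, the reserve loses at most $\sum_{a\ge1}2^{-a-1}d_i(y)=d_i(y)/2$ vertices in line 2. It loses at most $sJ$ vertices in line 4. Hence at least $\kappa-sJ=2$ remain. After line 2, all reserves, tentative or not, are disjoint from each other and from $U$. Each one used in line 4 therefore has exactly one vertex in $C$ and the rest in $L-C$. A candidate on a calm run either has a tentative reserve or misses $L$. This proves (b).

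By $(*)$, the split preserves the responses at the nodes that are still secured after line 3. It also preserves the responses at the candidates that have tentative reserves or miss $L$. Line 3 keeps the secured set closed under taking ancestors. So does line 5, because every ancestor of a candidate on a calm run is still secured or is a candidate on that run. Newly secured nodes have the largest label. This proves (c). □

**Lemma 10.** *Every epoch ends with a successful stage.*

*Proof.* Fix a run and an epoch. Define the *pattern* of the run to be the string in $\{0,1\}^\ell$ whose $t$-th bit is 1 exactly when the run has a $t$-th candidate and the query of that candidate misses $L$. Consider the stages in which the run is not yet upset. During these, the secured nodes already on the run and their responses stay fixed.

If the run is calm in an unsuccessful stage, then the responses at its candidates are unchanged, and those that met $L$ still meet it. Its pattern is unchanged.

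Suppose it is diverted, and let its $t$-th candidate $x$ be the first that lies in $I$ and meets $L$. The earlier candidates keep their responses and their bits. Thus $x$ is still the $t$-th candidate after the split. Since $S_x\cap L\subseteq U\subseteq C$, the $t$-th bit changes from 0 to 1. The pattern increases lexicographically.

Therefore each run is diverted fewer than $2^\ell$ times in the epoch. If $s$ stages were unsuccessful, then the expected number of diversions would exceed $s/\ell=2^\ell$, a contradiction. □

Call epoch $t$ *bad* for a run if either of the following occurs.

- The run is diverted in the last stage of epoch $t$.
- In some epoch $j\ge t$, a node on the run with label at most $t$ is injured.

Otherwise call it *good*.

**Lemma 11.** *Each epoch is bad with probability at most $2/\ell$.*

*Proof.* By Lemma 10, the first event has probability at most $1/\ell$.

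Let $W(i,j)$ be the total weight of the nodes with label $i$ that are injured in epoch $j$, and put $a=j-i\ge1$. The reserve of each such node $y$ lost more than $2^{-a-1}w(y)N2^{-i\lambda}$ vertices in line 2 during epoch $j$. The reserves are disjoint, so (1) bounds the sum of these losses by $s\ell N2^{-j\lambda}$. Hence
$$W(i,j)\le2s\ell\,2^{(1-\lambda)a}.$$
At most $a+1\le2^a$ pairs $(i,j)$ satisfy $i\le t\le j$ and $j-i=a$. The probability of the second event is therefore at most
$$2s\ell\sum_{a\ge1}2^{(2-\lambda)a}\le16s\ell\,2^{-\lambda}\le\frac1\ell.$$
□

**Theorem 12.** *Let $\ell\ge4$ and $J\ge1$, and define $\lambda$, $\kappa$ and $h$ as above. For every algorithm there is a graph $G$ with fewer than $\kappa$ components on which the number $q$ of queries and the number $c$ of tosses satisfy*
$$E[q]\ge\ell\sum_{t=1}^{J}\Pr[c\le h-t\lambda]-2J.$$

*Proof.* Let $G$ be the adversary's final graph. There were at most $sJ$ splits, so $G$ has at most $\kappa-1$ components.

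We first show that no run on $G$ with finitely many tosses has all of its nodes secured. Split $L$ once more, along a set consisting of one vertex from each reserve, or along a single vertex if there are no reserves. By Lemma 9 and $(*)$, the resulting graph has a different partition but the same responses at all secured nodes. A run of the kind described would behave identically on the two graphs. Its finite string of tosses has positive probability, so the algorithm would fail on one of them.

Now suppose that epoch $t$ is good for a run, and that this run has $c\le h-t\lambda$ on $G$. The run is calm in the last stage of epoch $t$, so all its candidates are then secured with label $t$. Every node secured on it at that moment has label at most $t$. None of these nodes is injured later, so they all stay secured and keep their responses.

We claim that the run had $\ell$ candidates in that stage. By the second paragraph, the run on $G$ makes a further query after the nodes just described. Their responses have not changed, so this query was also the next node of the run at the start of that stage. At most $c\le h-t\lambda$ tosses precede it. If fewer than $\ell$ candidates preceded it, then it would itself have been a candidate, a contradiction.

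The run on $G$ thus contains $\ell$ nodes with label $t$. Different epochs give different nodes, so
$$q\ge\ell\cdot\big|\{t\le J:\ \text{epoch $t$ is good and }c\le h-t\lambda\}\big|.$$
Take expectations and apply Lemma 11. □

Put $g=\log n-b$. Since $h\ge\log n-1-\log(2\kappa)$, Theorem 12 gives
$$T(n,k,b)\ge(\ell-2)J\qquad\text{whenever }\ \kappa\le k\ \text{ and }\ J\lambda+\log(2\kappa)+1\le g.\tag{2}$$
A constant $\ell$ gives the order of growth, and letting $\ell$ grow gives the leading coefficient.

**Theorem 13.** *For $1\le k\le n$ and $0\le b\le\log n$,*
$$T(n,k,b)=\Theta\big(\min\{k,\ \log k+\log\log n+\log n-b\}\big).$$
*The upper bound is attained by a polynomial-time algorithm that does not know $k$.*

*Proof.* Repeatedly querying a single vertex outside the known components takes at most $k$ queries. Alternate the queries of this method with those of Theorem 6, stopping when either finishes. If $b=0$, replace Theorem 6 by Lemma 1 with $S_1=R_1=V$. This proves the upper bound.

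For the lower bound take $\ell=4$, so that $s=64$ and $\lambda=14$. Let $J=\lfloor\min\{k,g\}/66\rfloor$. If $J\ge1$, then $\kappa\le66J\le k$ and
$$14J+\log(132J)+1\le23J\le g.$$
Hence (2) gives $T(n,k,b)\ge2J\ge\min\{k,g\}/66$. If $J=0$, the last bound still holds, because every algorithm makes at least one query.

Combine this with Theorem 7, using $\min\{k,x+y\}\le\min\{k,x\}+\min\{k,y\}$. □

**Theorem 14.** *Suppose $k\le n$ and $k/\log n\to\infty$, and let $\mu=\max\{\log k,\log n-b\}$. Uniformly for $0\le b\le\log n$,*
$$(1-o(1))\,\mu\le T(n,k,b)\le\mu+2\log\log n+O(1).$$

*Proof.* The upper bound is Theorem 4. If $g\le\log k$, the lower bound follows from Theorem 7. Otherwise $g>\log k\to\infty$ and $k/g\to\infty$. Fix $\ell$ and take
$$J=\left\lfloor\frac{g-1-\log(2sg+4)}{\lambda}\right\rfloor.$$
For large $n$ we have $1\le J\le g$ and $\kappa\le sg+2\le k$, so (2) applies. It gives $T(n,k,b)\ge((\ell-2)/\lambda-o(1))\,g$. Finally, $(\ell-2)/\lambda\to1$ as $\ell\to\infty$. □

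The same adversary handles algorithms that toss coins only when they need them, with no fixed limit.

**Theorem 15.** *For every $\varepsilon>0$ there is a constant $K$ such that the following holds for all large $n$. For every algorithm, there is an $n$-vertex graph with at most $K\log n$ components on which*
$$E[\text{queries}]+E[\text{tosses}]\ge(1-\varepsilon)\log n.$$

*Proof.* Choose $\ell$ with $(\ell-2)/\lambda>1-\varepsilon$, and let $J=\lceil(\log n)/\lambda\rceil$. Then $\kappa=O(\log n)$ and $h=\log n-O(\log\log n)$. Let $G$ be the graph of Theorem 12. We may assume that $E[c]$ is finite on $G$.

Since $J\ge h/\lambda$, at least $(h-c)/\lambda-1$ indices $t\in\{1,\dots,J\}$ satisfy $c\le h-t\lambda$. Therefore
$$E[q]\ge\frac{\ell}{\lambda}\,(h-E[c])-\ell-2J.$$
As $\ell\le\lambda$, it follows that
$$E[q]+E[c]\ge\frac{\ell-2}{\lambda}\log n-O(\log\log n).$$
This exceeds $(1-\varepsilon)\log n$ for large $n$. □

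Lemma 1 finds the components with $\lceil\log n\rceil$ queries and no tosses. Thus, when $k/\log n\to\infty$ and tosses cost as much as queries, the deterministic algorithm of Shi and West is asymptotically optimal among all randomized algorithms. We leave open the lower-order term in Theorem 14, and whether the list in Lemma 3 can be constructed in polynomial time.

## References

1. N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms* 5 (2), pp. 271–284, 1994.
2. N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
3. R. Canetti and O. Goldreich. Bounds on tradeoffs between randomness and communication complexity. *Computational Complexity* 3, pp. 141–167, 1993.
4. E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
5. R. M. Friedberg. Two recursively enumerable sets of incomparable degrees of unsolvability. *Proc. National Academy of Sciences* 43, pp. 236–238, 1957.
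6. P. Hall. On representatives of subsets. *J. London Mathematical Society* 10, pp. 26–30, 1935.
7. N. Jarwala and C. W. Yau. A new framework for analyzing test generation and diagnosis algorithms for wiring interconnects. *Proc. International Test Conference*, pp. 63–70, 1989.
8. W. H. Kautz. Testing for faults in wiring networks. *IEEE Trans. on Computers* 23 (4), pp. 358–363, 1974.
9. D. Krizanc, D. Peleg and E. Upfal. A time-randomness tradeoff for oblivious routing. *Proc. STOC*, pp. 93–102, 1988.
10. I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters* 39 (2), pp. 67–71, 1991.
11. W. Shi and W. K. Fuchs. Optimal interconnect diagnosis of wiring networks. *IEEE Trans. on VLSI Systems* 3 (3), pp. 430–436, 1995.
12. W. Shi and D. B. West. Optimal algorithms for finding connected components of an unknown graph. *Proc. COCOON*, 1995. Theorem numbers refer to this version. Journal version: Diagnosis of wiring networks: an optimal randomized algorithm for finding connected components of unknown graphs. *SIAM J. on Computing* 28 (5), pp. 1541–1551, 1999.
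13. D. E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM J. on Computing* 15 (2), pp. 468–477, 1986.
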